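# A Short Proof of the Mean-Square Stability Bound for Affine Projection Algorithms Under an Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shin and Sayed described the transient behavior of affine projection algorithms by a state recursion and proved it stable for step sizes below the smaller of two eigenvalue bounds. Their analysis assumes i.i.d. noise independent of the regressors, takes the weight error to be independent of the current projection matrix, and neglects its correlation with past noise. This paper proves both results from first principles in the same setting. The stability proof rests on one fact: every power of the second-moment matrix has a nonnegative trace. It uses no eigenvectors, block matrices, continuity argument, or Perron–Frobenius theorem, and it shows that the first bound alone is necessary and sufficient. For strictly stationary regressors, mean-square convergence below this bound is also proved without neglecting the noise correlation.

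**Index Terms**—Affine projection algorithm, Kronecker product, mean-square stability, step-size bound, trace method, transient analysis.

## I. INTRODUCTION

The affine projection algorithm (APA) [1] uses several regressors in each update in order to converge quickly on correlated inputs. Early analyses, such as [2], worked with special input models. Shin and Sayed [3] treated a whole family of these filters without such a model and obtained two theorems. The first expresses the evolution of the weight-error variance through a Hermitian matrix $F=I-\mu C+\mu^2D$, where $\mu$ is the step size and $C$, $D$ are moments of the data. The second guarantees mean-square convergence for

$$0<\mu<\min\left\{\frac1{\lambda_{\max}(C^{-1}D)},\ \frac1{\max(\lambda(H)\in\mathbb R^+)}\right\},\qquad H=\begin{bmatrix}\frac12C&-\frac12D\\ I&0\end{bmatrix}.\tag{1}$$

The second entry is omitted when $H$ has no positive eigenvalue.

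The first entry of (1) keeps the eigenvalues of $F$ below $1$. The work lies in keeping them above $-1$. For this step, [3] refers to the determinant and continuity argument of [4, App. A], which produces the second entry. Later studies of stochastic gradient methods found that no second condition is needed. Défossez and Bach [5] showed this for real rank-one updates. Mulayoff and Michaeli [6] showed it for real symmetric updates of any rank, by analyzing the eigenvectors of $F$. It also follows from the Perron–Frobenius theory of positive maps [7]; see [8, Lemma E.1] for a recent proof of the required fact in the real case.

In this paper, we prove both theorems of [3] under the assumptions used there, which are listed as A.1)–A.3) below. The step that required work reduces to the remark that $\mathrm{Tr}(F^n)$ is the mean of a square, whereas an eigenvalue at or below $-1$ would make it negative for large odd $n$.

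The ingredients have precedents. The trace identity appears for quantum channels in Wolf and Pérez-García [9, Lemma 2], who also recall that nonnegative power sums force a dominant nonnegative eigenvalue. The use of odd powers for a real spectrum is familiar from spectral graph theory. The sharp threshold has the same form as in [5] and [6], and squaring the error recursion directly is the classical approach to LMS, e.g., [10]. Our contribution is to combine these ideas into a short and complete proof, valid for real or complex data. No cited result is used in it.

We use the following notation:

| Symbol | Meaning |
|---|---|
| $X^T$, $\overline X$, $X^*$ | Transpose, entrywise conjugate, and conjugate transpose. |
| $X>0$, $X\ge0$ | Hermitian positive definite and positive semidefinite. |
| $\mathrm{vec}\{X\}$ | The columns of $X$ stacked into one vector. |
| $X\otimes Y$ | Kronecker product. |
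| $\Vert\mathbf x\Vert_\sigma^2$ | The form $\mathbf x^*\Sigma\mathbf x$, for any square $\Sigma$ with $\sigma=\mathrm{vec}\{\Sigma\}$. |

A matrix is *stable* if all its eigenvalues have modulus less than one.

Section II sets up the model, and Section III proves the two theorems. Section IV compares the proof with earlier ones and states some further results, which are proved in the Appendices. Section III does not depend on this later material.

## II. DATA MODEL AND ASSUMPTIONS

The data satisfy $d(i)=\mathbf u_i\mathbf w^\circ+v(i)$, where $\mathbf w^\circ$ is unknown and $\mathbf u_i$ is a $1\times M$ regressor with $R_u=E[\mathbf u_i^*\mathbf u_i]>0$. Fix an order $K$ and a delay $\Delta$. Let $U_i$ have rows $\mathbf u_i,\mathbf u_{i-\Delta},\dots,\mathbf u_{i-(K-1)\Delta}$, and let the columns $\mathbf d_i$ and $\mathbf v_i$ collect the corresponding samples of $d$ and $v$. The APA family is

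$$\mathbf w_i=\mathbf w_{i-s}+\mu U_i^*(\epsilon I+U_iU_i^*)^{-1}(\mathbf d_i-U_i\mathbf w_{i-s})\tag{2}$$

with $\mu>0$, $\epsilon\ge0$, and $s=1+\alpha(K-1)$. The partial rank algorithm (PRA) has $\alpha=\Delta=1$. The other members listed in [3] have $\alpha=0$.

Recursion (2) links only times that are congruent modulo $s$. We number the times of one such class consecutively, so that $i-s$ becomes $i-1$. All statements below then cover every member of the family. With

$$G_i=U_i^*(\epsilon I+U_iU_i^*)^{-1},\qquad P_i=G_iU_i,\qquad A_i=I-\mu P_i,$$

the weight error $\tilde{\mathbf w}_i=\mathbf w^\circ-\mathbf w_i$ obeys

$$\boxed{\tilde{\mathbf w}_i=A_i\tilde{\mathbf w}_{i-1}-\mu G_i\mathbf v_i,\qquad i\ge0.}\tag{3}$$

The matrix $P_i$ is Hermitian. Its nonzero eigenvalues are $t^2/(\epsilon+t^2)$, where $t$ runs over the nonzero singular values of $U_i$. Hence $0\le P_i\le I$.

As is implicit in [3], the $U_i$ are identically distributed and $E\|\tilde{\mathbf w}_{-1}\|^2<\infty$. Also, $G_i$ exists almost surely and has finite second moments, which is automatic when $\epsilon>0$. The statistical assumptions are as follows.

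A.1) *The noise $v(i)$ is i.i.d. with zero mean and variance $\sigma_v^2$, and is independent of the regressors and initial condition taken together.*

A.2) *$\tilde{\mathbf w}_{i-1}$ is independent of $P_i$.*

A.3) *The two terms in (3) are uncorrelated: $E[A_i\tilde{\mathbf w}_{i-1}(G_i\mathbf v_i)^*]=0$.*

Assumption A.2) is A.3') of [3]. Assumption A.3) makes explicit the convention, adopted in [3] right after its noise assumption, of neglecting the dependence of $\tilde{\mathbf w}_{i-1}$ on past noise. It follows from A.1) when different updates share no noise samples, as for $K=1$ and for PRA. Section IV-C removes it for strictly stationary regressors.

## III. TRANSIENT ANALYSIS AND STABILITY OF APA

### A. Variance Relation

Let $C=E[P_i^T]\otimes I+I\otimes E[P_i]$ and $D=E[P_i^T\otimes P_i]$. Since $A_i$ is Hermitian, the matrix $F$ of [3] can be written as

$$F=I-\mu C+\mu^2D=E[A_i^T\otimes A_i]=E[\overline{A_i}\otimes A_i].\tag{4}$$

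Let also $\Gamma=E[G_iG_i^*]=E[U_i^*(\epsilon I+U_iU_i^*)^{-2}U_i]$ and $\gamma=\mathrm{vec}\{\Gamma\}$.

Insert (3) into $E[\tilde{\mathbf w}_i^*\Sigma\tilde{\mathbf w}_i]$. The cross terms vanish by A.3). By A.2) and A.1), respectively, the remaining terms are

$$E\big[\tilde{\mathbf w}_{i-1}^*E[A_i\Sigma A_i]\tilde{\mathbf w}_{i-1}\big]\quad\text{and}\quad\mu^2\sigma_v^2\,\mathrm{Tr}(\Gamma\Sigma).$$

Because $\mathrm{vec}\{A_i\Sigma A_i\}=(A_i^T\otimes A_i)\sigma$, this gives, for every $\sigma$,

$$\boxed{E\|\tilde{\mathbf w}_i\|_\sigma^2=E\|\tilde{\mathbf w}_{i-1}\|_{F\sigma}^2+\mu^2\sigma_v^2\,\gamma^*\sigma.}\tag{5}$$

In [3], the last factor is written $\gamma^T\sigma$. The two agree for real data, and the conjugate is needed for complex data.

### B. State Recursion

Put $N=M^2$ and $\det(xI-F)=x^N+\sum_{m=0}^{N-1}p_mx^m$. Write (5) for each of the weights $\sigma,F\sigma,\dots,F^{N-1}\sigma$. In the last equation, substitute $F^N=-\sum_m p_mF^m$, which holds by the Cayley–Hamilton theorem. Since $\|\mathbf x\|_\sigma^2$ is linear in $\sigma$, these $N$ equations are the following statement.

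*Theorem 1 [Transient Performance]:* Under A.1)–A.3), the column vectors $\mathcal W_i=\big(E\|\tilde{\mathbf w}_i\|^2_{F^m\sigma}\big)_{m=0}^{N-1}$ and $\mathcal Y=(\gamma^*F^m\sigma)_{m=0}^{N-1}$ satisfy

$$\mathcal W_i=\begin{bmatrix}0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ -p_0&-p_1&\cdots&-p_{N-1}\end{bmatrix}\mathcal W_{i-1}+\mu^2\sigma_v^2\,\mathcal Y.\tag{6}$$

$\square$

### C. Mean-Square Stability

We first check that the step-size bound is well defined. If $\mathbf x^*E[P_i]\mathbf x=0$, then $U_i\mathbf x=0$ almost surely, so $\mathbf x^*R_u\mathbf x=0$ and $\mathbf x=0$. Thus $E[P_i]>0$, and therefore $C>0$. Moreover, $D\ge0$ and $\mathrm{Tr}(D)=E(\mathrm{Tr}\,P_i)^2>0$. Since $C^{-1}D$ is similar to $C^{-1/2}DC^{-1/2}$, the number

$$\mu_\circ=\frac1{\lambda_{\max}(C^{-1}D)}$$

is positive and finite.

*Theorem 2 [Stability]:* For $\mu>0$, the matrix $F$ is stable if and only if $\mu<\mu_\circ$. For these step sizes, and in particular throughout the range (1), the filter converges in the mean-square sense under A.1)–A.3): for every $\sigma$,

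$$\lim_{i\to\infty}E\|\tilde{\mathbf w}_i\|_\sigma^2=\mu^2\sigma_v^2\,\gamma^*(I-F)^{-1}\sigma.\tag{7}$$

*Proof:* The matrix $F$ is Hermitian, so its eigenvalues $\lambda_1,\dots,\lambda_N$ are real. They are all less than $1$ exactly when $I-F=\mu(C-\mu D)>0$, that is, when $\mu<\mu_\circ$. Suppose this holds. We must show that they also exceed $-1$.

Let $\Phi_n$ be a product of $n$ independent copies of $A_i$. By (4) and the rule $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$, we have $F^n=E[\overline{\Phi_n}\otimes\Phi_n]$. Taking traces gives

$$\boxed{\lambda_1^n+\dots+\lambda_N^n=E\,|\mathrm{Tr}\,\Phi_n|^2\ge0.}\tag{8}$$

Let $n\to\infty$ through odd values. The terms with $|\lambda_k|<1$ tend to zero, and every term with $\lambda_k\le-1$ is at most $-1$. By (8), there is no term of the second kind. Hence $F$ is stable.

Finally, iterating (5) gives

$$E\|\tilde{\mathbf w}_i\|_\sigma^2=E\|\tilde{\mathbf w}_{-1}\|^2_{F^{i+1}\sigma}+\mu^2\sigma_v^2\sum_{n=0}^{i}\gamma^*F^n\sigma,\tag{9}$$

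which tends to (7) when $F$ is stable. $\square$

The independent copies serve only to compute the powers of the fixed matrix $F$. The actual sequence $\{U_i\}$ is not assumed to be independent. The choices $\Sigma=I$ and $\Sigma=R_u$ in (7) give the steady-state expressions (58) and (59) of [3].

## IV. COMPARISON AND FURTHER RESULTS

### A. Comparison With Earlier Proofs

The derivation of Theorem 1 dispenses with the a priori and a posteriori error vectors, the weighted energy relation, and the inverse of $U_i\Sigma U_i^*$, all of which enter in [3]. The Cayley–Hamilton step is the same as there.

The main simplification concerns Theorem 2 and is summarized in Table I. The earlier arguments either follow the spectrum as $\mu$ varies or produce a positive semidefinite eigenmatrix for the spectral radius. The proof above works at a single value of $\mu$ and uses only the eigenvalues.

TABLE I
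HOW EIGENVALUES AT OR BELOW $-1$ ARE EXCLUDED

| Proof | Tools | Outcome |
|---|---|---|
| [3], [4] | Auxiliary matrix of order $2M^2$, block determinant identity, continuity of eigenvalues in $\mu$ | Two bounds |
| [6] | Basis of symmetric and skew-symmetric eigenmatrices, comparison of the two types, passage to a semidefinite eigenmatrix | One bound, real data |
| Via [7], [8] | Perron–Frobenius theorem for positive maps, proved in [8] by perturbation and a fixed-point theorem | One bound |
| Section III-C | Identity (8) for odd $n$ | One bound, real or complex data |

### B. The Step-Size Bound

The next statement is proved in Appendix A.

*Corollary 1 [Properties of the Bound]:* For the model of Section II, the following hold.

a) The minimum in (1) always equals $\mu_\circ$.

b) $\mu_\circ\le2/\lambda_{\max}(E[P_i])$, so the condition in [3] for convergence in the mean adds no restriction.

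c) $\mu_\circ\ge2$, with equality if and only if $\epsilon=0$.

d) Under A.1)–A.3), if $\mu\ge\mu_\circ$ and $\sigma_v^2>0$, then $E\|\tilde{\mathbf w}_i\|^2\to\infty$. $\square$

Part c) agrees with the familiar range $0<\mu<2$ [1], [2]. Parts a)–c) also account for the pattern in Tables III and IV of [3]. There $\epsilon=0.001$, and in every row $\mu_\circ$ is the smallest of the three computed bounds, with values from $2.0001$ to $2.0026$.

### C. Correlation With Past Noise

When different updates share noise samples, A.3) is in general only an approximation. The resulting correlation has been studied in, e.g., [11] and [12]. Unrolling the recursion, as in [12], shows that it changes the driving term in (5) but not the matrix $F$.

*Theorem 3 [Overlapping Noise Vectors]:* Let $\{\mathbf u_i\}$ be strictly stationary, and assume A.1) and A.2) only. There is a vector $\gamma'$, independent of $i$, such that (5) and (6) hold for $i\ge(K-1)\Delta$ with $\gamma'$ in place of $\gamma$. For $0<\mu<\mu_\circ$, the limit (7) holds with the same replacement. $\square$

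Appendix B gives the proof and an example with $\gamma'\ne\gamma$. The example shows that A.3) cannot simply be deleted from Theorem 1, here or in [3].

## V. CONCLUSIONS

Under assumptions A.1)–A.3), the transient and stability theorems for the APA family both follow from the representation $F=E[\overline{A_i}\otimes A_i]$. Applied to a weighting matrix, it gives the variance relation. Raised to a power, it gives a nonnegative trace, which rules out eigenvalues at or below $-1$ once all eigenvalues are below $1$. The stability range is therefore exactly $0<\mu<1/\lambda_{\max}(C^{-1}D)$. For strictly stationary regressors, convergence in this range does not need A.3). The independence assumption A.2) is retained in all our convergence statements.

## APPENDIX A
## PROOF OF COROLLARY 1

a) Let $\eta>0$ be an eigenvalue of $H$. By the second block row, its eigenvector has blocks $\eta\mathbf y$ and $\mathbf y$ with $\mathbf y\ne0$. The first block row then reads $(\eta C-D)\mathbf y=2\eta^2\mathbf y$. At $\mu=1/\eta$, this says $F\mathbf y=-\mathbf y$. So $F$ is not stable at that step size, and Theorem 2 gives $1/\eta\ge\mu_\circ$.

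b) Let $\mathbf z$ be a unit eigenvector of $E[P_i]$ for its largest eigenvalue $\lambda$, and put $\mathbf x=\overline{\mathbf z}\otimes\mathbf z$. For $0<\mu<\mu_\circ$,

$$(1-\mu\lambda)^2=|E[\mathbf z^*A_i\mathbf z]|^2\le E|\mathbf z^*A_i\mathbf z|^2=\mathbf x^*F\mathbf x<1.$$

Hence $\mu<2/\lambda$ for all such $\mu$.

c) Since $0\le P_i\le I$,

$$C-2D=E\big[P_i^T\otimes(I-P_i)+(I-P_i)^T\otimes P_i\big]\ge0,$$

so $\mu_\circ\ge2$. If $\epsilon=0$, then $P_i^2=P_i$ and $(C-2D)\mathrm{vec}\{I\}=2\,\mathrm{vec}\{E[P_i-P_i^2]\}=0$. Thus $\mu_\circ=2$.

If $\epsilon>0$, then $I-P_i\ge\delta_iI$ with $\delta_i=\epsilon/(\epsilon+\mathrm{Tr}(U_iU_i^*))>0$. The argument that gave $E[P_i]>0$ also gives $E[\delta_iP_i]>0$. Thus $C-2D\ge E[\delta_iP_i]^T\otimes I>0$, and $\mu_\circ>2$.

d) The same argument gives $\Gamma\ge cI$ for some $c>0$. Take $\sigma=\mathrm{vec}\{I\}$ in (9), and set $\Phi_0=I$. Then $F^n\sigma=\mathrm{vec}\{E[\Phi_n\Phi_n^*]\}$, so the first term in (9) is nonnegative. By the Cauchy–Schwarz inequality and (8), which holds for every $\mu$,

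$$\gamma^*F^n\sigma\ge c\,E\,\mathrm{Tr}(\Phi_n\Phi_n^*)\ge\frac cM E|\mathrm{Tr}\,\Phi_n|^2=\frac cM\sum_k\lambda_k^n\ge0.$$

If $\mu\ge\mu_\circ$, some $\lambda_k$ is at least $1$. Every term with even $n$ in the sum in (9) is then at least $c/M$, and the sum diverges. $\square$

## APPENDIX B
## PROOF OF THEOREM 3

Put $L=(K-1)\Delta$. The vectors $\mathbf v_i$ and $\mathbf v_{i-\ell}$ share no sample when $\ell>L$. For $i\ge L$, recursion (3) gives

$$A_i\tilde{\mathbf w}_{i-1}=A_i\cdots A_{i-L}\tilde{\mathbf w}_{i-L-1}-\mu\sum_{\ell=1}^{L}A_i\cdots A_{i-\ell+1}G_{i-\ell}\mathbf v_{i-\ell}.$$

By A.1), $\mathbf v_i$ has zero mean and is independent of the regressors and $\tilde{\mathbf w}_{i-L-1}$ taken together. The first term on the right is therefore uncorrelated with $G_i\mathbf v_i$.

Write $E[\mathbf v_{i-\ell}\mathbf v_i^*]=\sigma_v^2J_\ell$, where $J_\ell$ is the fixed zero–one matrix that marks the shared samples. Conditioning on the regressors yields

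$$E[A_i\tilde{\mathbf w}_{i-1}(G_i\mathbf v_i)^*]=-\mu\sigma_v^2Z,\qquad Z=\sum_{\ell=1}^{L}E[A_i\cdots A_{i-\ell+1}G_{i-\ell}J_\ell G_i^*].$$

The matrix $Z$ is finite because the $A_j$ are bounded and the $G_j$ have finite second moments. By stationarity, it does not depend on $i$.

The cross terms in the derivation of (5) now add up to $\mu^2\sigma_v^2\,\mathrm{Tr}((Z+Z^*)\Sigma)$. Thus (5), and with it (6), holds for $i\ge L$ with

$$\gamma'=\mathrm{vec}\{\Gamma+Z+Z^*\}.$$

The proof that $F$ is stable for $0<\mu<\mu_\circ$ did not use A.3). Iterating from $i=L$ therefore gives (7) with $\gamma'$ in place of $\gamma$. $\square$

For an example, take $M=K=2$, $\Delta=1$, and $\alpha=\epsilon=0$. Let $\mathbf u_i$ alternate between $[1\ \ 0]$ and $[0\ \ 1]$, with the phase chosen by a fair coin. This process is strictly stationary with $R_u=I/2$. Each $U_i$ is a permutation matrix, so $P_i=\Gamma=I$ and A.2) holds exactly. Here

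$$Z=(1-\mu)E[\mathbf u_{i-1}^*\mathbf u_{i-1}]=\tfrac12(1-\mu)I.$$

Hence $\gamma'=(2-\mu)\gamma$, which differs from $\gamma$ unless $\mu=1$.
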